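\documentclass[aps,prl,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\lab}{\operatorname{lab}}
\newcommand{\head}[1]{\par\medskip\emph{#1.\textemdash}\ignorespaces}

\begin{document}

\title{Recall fronts forget their cue in a one-dimensional Hebbian field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A localised cue launches a recall front in an associative memory with short-range connections. Which memory this front carries is determined rigorously for a one-dimensional $\tanh$ neural field that stores a fixed number $M\ge3$ of independent binary patterns on $N\to\infty$ units per connection range. For every coupling above onset, and up to distances of order $N$, the front is a logarithmically delayed travelling wave whose memory content is an explicit product of local crosstalk matrices. This content converges to a diffusion on a sphere. For couplings at most $8\%$ above onset, the front leaves behind the memory given by the largest coordinate of the diffusion, and that memory persists over times of order $N$. Far from the cue all stored patterns and their negatives are then equally likely. If $M\to\infty$ is taken after $N\to\infty$, the cue is lost abruptly, at an explicit multiple of $(N/M)\log M$ connection ranges.
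\end{abstract}

\maketitle

An associative memory completes a fragment of a stored pattern to the whole~\cite{hopfield,ags}. When the connections are short-ranged~\cite{roudi} and the fragment is localised, the completion has to travel. Houben~\cite{houben} formally derived amplitude equations for this situation, and found that a memory invades the unpatterned state as a front moving at the linear spreading speed, like the pulled fronts of pattern formation~\cite{saarloos}.

Such a front serves as a recall mechanism only if the memory that arrives is the one that was cued. The amplitude equations of Ref.~\cite{houben} couple different memories through coefficients that are integrated over the whole domain, and for independent patterns these couplings are negligible. Locally, however, the patterns overlap by chance. A pulled front is controlled by its leading edge, where the activity is too small for the nonlinearity to correct errors, so these overlaps can accumulate.

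In this letter the accumulated effect is computed for the full nonlinear system in one dimension. The predicted speed is confirmed, but with three or more stored patterns the identity of the memory is lost at distances of order $N$, the number of units per connection range. The law of this loss is found, together with a formula that predicts from the stored patterns which memory appears where.

The same length scale occurs in the equilibrium theory of the Kac--Hopfield chain. There Bovier, Gayrard and Picco~\cite{bgp} controlled the overlap profile over $o(N)$ ranges, and argued that disorder changes the pattern over longer distances. For fronts, the logarithmic delay is known for scalar local and non-local equations~\cite{bramson,hnrr,graham}, and for homogeneous systems with a single critical direction at the leading edge~\cite{avery}. Fluctuations of the front position are known for scalar equations in random media~\cite{random}; see Ref.~\cite{marquis} for recent simulations. The system considered here has random couplings of both signs and no comparison principle. It also has $M$ critical directions, a degeneracy familiar from the Ginzburg--Landau equation~\cite{ahs}, and the object of interest is the direction that is selected. The proof borrows the picture of the front as an absorbing boundary for the leading edge~\cite{saarloos,hnrr}, the diffusion limit of weakly random transfer matrices~\cite{transfer}, and localised energy estimates~\cite{gallay}.

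The system is that of Ref.~\cite{houben} on the line, with linear decay and $\tanh$ activation,
\begin{equation}\label{eq:u}
\partial_t u(x,t)=-u+\gamma\int_\R\Phi(x-x')\sum_{k=1}^M\mu_k(x)\mu_k(x')\tanh u(x',t)\dd x',\qquad u(x,0)=a_0(x)\mu_1(x).
\end{equation}
The kernel $\Phi\ge0$ is smooth, even, supported in $[-1,1]$, and has integral one. The vector $\mu=(\mu_1,\dots,\mu_M)$ is constant on each cell $[j/N,(j+1)/N)$, and its values on the cells are independent copies of a uniform $\xi\in\{\pm1\}^M$. Normalising constants are absorbed into the coupling $\gamma$, so that onset is at $\gamma=1$, and $\gamma>1$ throughout. The envelope $a_0\ge0$ is smooth, compactly supported and not identically zero. The cue is therefore an error-free piece of the first memory, and the stored patterns are the only source of randomness. Unless stated otherwise, $M,\gamma,\Phi,a_0$ are fixed and $N\to\infty$.

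\head{Amplitude equations}
The solution of Eq.~\eqref{eq:u} is exactly $u=\mu\cdot A$, where the amplitudes $A(x,t)\in\R^M$ obey
\begin{equation}\label{eq:A}
\partial_tA=-A+\gamma\,\Phi*[\mu\tanh(\mu\cdot A)],\qquad A(\cdot,0)=a_0e_1 .
\end{equation}
Averaging over the patterns gives
\begin{equation}\label{eq:av}
\partial_tA=-A+\gamma\,\Phi*F(A),\qquad F(A)=\E[\xi\tanh(\xi\cdot A)].
\end{equation}
Its pure memory states are $\pm m_*e_k$, where $m_*=\gamma\tanh m_*>0$. Under Eq.~\eqref{eq:av} the cue stays parallel to $e_1$ for ever.

Let $\eta>0$ be the minimiser, and $c$ the minimum, of $\eta^{-1}\big(\gamma\int\Phi(x)e^{\eta x}\dd x-1\big)$. Thus $c$ is the linear spreading speed. Put
\begin{equation*}
r=1+c\eta,\qquad \sigma=\frac rc,\qquad z=x-ct,\qquad \ell(x)=\frac3{2\eta}\log(1+x_+),\qquad \zeta=z+\ell(x).
\end{equation*}
The averaged equation has one wave of speed $c$ for every leading edge.

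\begin{lemma}\label{lem:wave}
For each $\theta\in\R^M$, Eq.~\eqref{eq:av} has exactly one bounded solution on $\R\times\R$ such that $e^{\eta z}A=\theta z+o(z)$ as $z\to+\infty$, uniformly in $t$. It is a travelling wave $U_\theta(z)$, continuous in $\theta$, with $|U_\theta|\le m_*$. Moreover $e^{\eta z}U_\theta=\theta z+O(1)$ on $z\ge0$, locally uniformly in $\theta$.
\end{lemma}

The wave seen at a given place is selected by the local crosstalk matrices
\begin{equation}\label{eq:YN}
b_n=\int_n^{n+1}(\mu\mu^{\mathsf T}-I)\dd x,\qquad Y^N(x)=(I+\sigma b_{\lfloor x\rfloor-1})\cdots(I+\sigma b_1)(I+\sigma b_0)\,e_1 .
\end{equation}

\begin{theorem}\label{thm:front}
Let $M\ge2$ and $\gamma>1$. There are deterministic constants $q>0$ and $\beta\in\R$ such that, for all $y_1,R>0$,
\begin{equation*}
\sup\Big\{\big|A(x,t)-U_{qe^{\beta x/N}Y^N(x)}(\zeta)\big| \;:\; \log N\le x\le y_1N,\ t\ge0,\ \zeta\ge-R\Big\}\longrightarrow0
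\end{equation*}
in probability. The process $y\mapsto Y^N(Ny)$ converges in law, locally uniformly, to the solution of the It\^o equation
\begin{equation}\label{eq:sde}
\mathrm dY_k=\sigma\sum_{l\ne k}Y_l\dd W_{kl},\qquad Y(0)=e_1,
\end{equation}
where $W_{kl}=W_{lk}$, $k<l$, are independent standard Brownian motions in the variable $y$.
\end{theorem}

\head{Pattern dynamics}
If $\theta$ has a unique component $\theta_k$ of largest modulus, write $\lab\theta=\operatorname{sgn}(\theta_k)e_k$. Otherwise write $\lab\theta=0$. For every $\gamma>1$ this component is also a largest one throughout the wave $U_\theta$ (Lemma~\ref{lem:wake} below). Close to onset it is the only one that survives behind the front.

\begin{theorem}\label{thm:wake}
Let $M\ge3$ and $1<\gamma\le1.08$. For all $0<y<cs$,
\begin{equation*}
A(Ny,Ns)-m_*\lab Y^N(Ny)\longrightarrow0\quad\text{in probability.}
\end{equation*}
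Hence $A(Ny,Ns)$ converges in law to $m_*\lab Y(y)$, jointly at any finite number of such points.
\end{theorem}

The limit does not depend on $s$. On this scale the front deposits a frozen sequence of pure memories, whose statistics are as follows.

\begin{theorem}\label{thm:loss}
(i) Let $M\ge3$. For each $y>0$, $\lab Y(y)\neq0$ almost surely. For each of the $2M$ vectors $e=\pm e_k$, $\Prob(\lab Y(y)=e)\to1/(2M)$ exponentially fast as $y\to\infty$.

(ii) Let $y_M=\log M/(\sigma^2M)$, fix $a>0$, and let $M\to\infty$. If $a<1$, then $\Prob(\lab Y(y)=e_1\text{ for all }y\le ay_M)\to1$. If $a>1$, then $\Prob(\lab Y(ay_M)=\pm e_1)\to0$.
\end{theorem}

For $1<\gamma\le1.08$, with $N\to\infty$ and then $M\to\infty$, the cued memory is thus recalled up to the sharp distance
\begin{equation}\label{eq:range}
x_*=\Big(\frac{c}{1+c\eta}\Big)^2\,\frac NM\,\log M .
\end{equation}
For $\gamma=1+\varepsilon^2$ and $\varepsilon\to0$ the prefactor is asymptotic to $c^2\sim2\varepsilon^2\int x^2\Phi$, so the range shrinks towards onset. Three patterns are needed for the loss. For $M=2$ the combinations $Y_1\pm Y_2$ are geometric Brownian motions, and $\lab Y\equiv e_1$.

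The remainder of the letter contains the proofs. Two facts about $F$ are used repeatedly. First, $F=\nabla P$ with $P(A)=\E\log\cosh(\xi\cdot A)$, and $0<DF\le I$. Second, Bessel's inequality, and Jensen's inequality for the strictly concave functions $\tanh^2\!\sqrt v$ and $\log\cosh\sqrt v$, give
\begin{equation}\label{eq:jensen}
|F(A)|\le\tanh|A|,\qquad P(A)\le\log\cosh|A|,
\end{equation}
with equality in the latter only on the coordinate axes. The leading edge is described by $w=e^{\eta z}A$. In this variable the linearisation of Eq.~\eqref{eq:av} is
\begin{equation*}
\partial_tw=\cL_0w:=r(p*w-w),\qquad p(x)=\gamma r^{-1}\Phi(x)e^{\eta x}.
\end{equation*}
By the choice of $\eta$, $p$ is a probability density with mean $c/r$. In particular $1$ and $z$ solve this equation.

\head{Travelling waves}
A bounded solution of Eq.~\eqref{eq:av} on $\R\times\R$ satisfies
\begin{equation}\label{eq:mild}
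A(\cdot,t)=\gamma\int_0^\infty e^{-\tau}\,\Phi*F(A(\cdot,t-\tau))\dd\tau ,
\end{equation}
and so $|A|\le m_*$ by Eq.~\eqref{eq:jensen}.

\begin{proof}[Proof of Lemma~\ref{lem:wave}]
Start Eq.~\eqref{eq:av} at time $-n$ from $w=\theta z_+$. Then $A$ is bounded and Lipschitz, uniformly in $n$. Since $\partial_t|w|\le\cL_0|w|$, comparison on $z\ge0$ gives $|w|\le C(z+2)$. As $F(A)=A+O(|A|^3)$, it follows that $(\partial_t-\cL_0)|w-\theta z|\le Ce^{-\eta z}$ there. By Jensen's inequality, $(\partial_t-\cL_0)(2e^\eta-e^{-\eta z})$ is a positive multiple of $e^{-\eta z}$. A second comparison gives $|w-\theta z|\le C$ on $z\ge0$, and a subsequential limit $n\to\infty$ gives existence.

For two solutions $A,\tilde A$ with the same $\theta$, let $v(z)=e^{\eta z}\sup_t|A-\tilde A|(z+ct,t)$. Since $F$ is $1$-Lipschitz, Eq.~\eqref{eq:mild} gives
\begin{equation}\label{eq:liou}
v(z)\le\E\,v(z+c\mathsf T-\mathsf D),\qquad 0\le v\le Ce^{\eta z},\qquad v=o(z)\ \text{ as }z\to+\infty,
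\end{equation}
where $\mathsf T$ is exponential with rate $r$ and $\mathsf D$ is independent with density $p$. These properties force $v=0$. Indeed, the random walk $z_n$ with steps $c\mathsf T-\mathsf D\ge-1$ is centred, so from $z>-L$ it almost surely reaches $[-L-1,-L]$. Stopped there, $v(z_n)-\iota(z_n+L+1)$ is a submartingale bounded above, for any $\iota>0$. Hence $v(z)\le\iota(z+L+1)+Ce^{-\eta L}$. Let $\iota\to0$ and then $L\to\infty$.

Uniqueness implies invariance under $(x,t)\mapsto(x+c\tau,t+\tau)$, so the solution is a travelling wave. Together with the locally uniform bounds, it also implies continuity in $\theta$.
\end{proof}

\begin{lemma}\label{lem:wake}
Let $\lab\theta=e\ne0$. Then $e\cdot U_\theta\ge|e_k\cdot U_\theta|$ everywhere, for all $k$. If $\gamma\le1.08$, then $U_\theta(z)\to m_*e$ as $z\to-\infty$, locally uniformly in $\theta$.
\end{lemma}

\begin{proof}
By symmetry let $e=e_1$, and consider the convex cones $\cC_\rho=\{A:A_1\ge0,\ |A_k|\le\rho A_1\text{ for }k\ge2\}$. For $k\ge2$,
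\begin{equation*}
F_1(A)\pm F_k(A)=\phi(A_1\pm A_k),\qquad \phi(s)=\E\tanh(s+\mathsf R),\qquad \mathsf R=\textstyle\sum_{l\ne1,k}\xi_lA_l .
\end{equation*}
The function $\phi$ is odd and increasing, so $F(\cC_1)\subset\cC_1$. Since $\tanh'''v\le-2+8v^2$, for $0<s\le|A_1|+|A_k|$ one has
\begin{equation*}
\phi''(s)=\tfrac12\int_{-s}^s\E\tanh'''(\mathsf R+v)\dd v\le s\big(-2+8\,\E\mathsf R^2+\tfrac83s^2\big)\le s(-2+8|A|^2).
\end{equation*}
If $\gamma\le1.08$ then $m_*<1/2$. In that case $\phi(s)/s$ is strictly decreasing on this range whenever $|A|\le m_*$. Therefore, for $\rho<1$,
\begin{equation}\label{eq:ratio}
|F_k|/F_1\le|A_k|/A_1\quad\text{on }\cC_\rho\cap\{0<|A|\le m_*\},\quad\text{strictly if }A_k\ne0 .
\end{equation}

Suppose that $\theta\in\cC_\rho$ and that $F$ maps $\cC_\rho\cap\{|A|\le m_*\}$ into $\cC_\rho$. Projection onto a closed convex cone does not increase the norm, so $\operatorname{dist}(F(A),\cC_\rho)\le\operatorname{dist}(A,\cC_\rho)$ for $|A|\le m_*$. The distance to the cone is convex and homogeneous. Hence $v=e^{\eta z}\operatorname{dist}(U_\theta,\cC_\rho)$ satisfies Eq.~\eqref{eq:liou}, and $U_\theta\in\cC_\rho$. Taking $\rho=1$ proves the first claim. For the second, take $\rho<1$.

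The wave does not vanish at $-\infty$, by the hair-trigger argument~\cite{aw}. Fix $1<\gamma'<\gamma$. For small $\iota$, $\gamma F_1\ge\gamma'\min(A_1,\iota)$ on $\cC_\rho\cap\{|A|\le m_*\}$. Let $\varphi$ be a single positive arch of $\cos((x-x_1)/L)$, extended by zero. For large $L$, $\gamma'\Phi*\varphi>\varphi$ on its support. For large $x_1$ and small $\iota$, the first component of $U_\theta(x-ct)$ exceeds $\iota\varphi$ on this support at $t=0$. At a first contact its time derivative would be positive, so there is none. Thus $e_1\cdot U_\theta\ge\iota$ on $z\le x_1$, locally uniformly in $\theta$.

Any limit of $U_{\theta_n}(\cdot+z_n)$ with $\theta_n\to\theta$ and $z_n\to-\infty$ therefore solves Eq.~\eqref{eq:mild} with values in $\cC_\rho\cap\{A_1\ge\iota\}$. Take $\rho$ minimal for this limit. If $\rho>0$, then Eq.~\eqref{eq:ratio} and compactness put $F(A)$ in a strictly smaller cone, and Eq.~\eqref{eq:mild} does the same for $A$. So $\rho=0$. Finally $\inf A_1\ge\gamma\tanh\inf A_1$ gives $A\equiv m_*e_1$.
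\end{proof}

\head{Crosstalk}
It is convenient to keep the disorder only in a window $[-HN,HN)$, with $H$ a large integer. Let $F_x(A)=\mu(x)\tanh(\mu(x)\cdot A)$ in the window and $F_x=F$ outside it, and use $F_x$ in Eq.~\eqref{eq:A}. Both the original and the modified solution are bounded, with their first derivatives, uniformly in $N$, $H$ and $t$. By comparison with a multiple of $e^{Ct}\cosh x$, they differ by at most $Ce^{Ct+|x|-HN}$. The theorems concern only $|x|,t=O(N)$, so it suffices to prove them for the modified system with $H$ large. Put $B(x)=DF_x(0)-I$. This equals $\mu\mu^{\mathsf T}-I$ in the window and vanishes outside, and from now on $b_n=\int_n^{n+1}B$.

For unit intervals in the window let
\begin{equation*}
\delta_n=\max_{\xi\in\{\pm1\}^M}\ \sup_{0\le h\le1}\Big|\int_n^{n+h}\big(\one_{\mu(x)=\xi}-2^{-M}\big)\dd x\Big|,
\end{equation*}
and let $\delta_n=0$ outside. Integration by parts gives, in the window,
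\begin{equation}\label{eq:ibp}
\Big|\int_n^{n+1}\big[f(x,\mu(x))-\E f(x,\xi)\big]\dd x\Big|\le C\delta_n\max_\xi\|f(\cdot,\xi)\|_{C^1[n,n+1]} .
\end{equation}
Write $\delta=N^{-1/2}\log N$ and $\Gamma_n(\varsigma)=(I+\varsigma b_{n-1})(I+\varsigma b_{n-2})\cdots$, a finite product. Let $\cG$ be the event
\begin{equation*}
\max_n\delta_n\le\delta,\qquad\sum_n\delta_n^2\le K,\qquad|\Gamma_n(\varsigma)|\le K\ \text{ for all $n$ and all complex }|\varsigma|\le2\sigma .
\end{equation*}
Then $\liminf_N\Prob(\cG)\to1$ as $K\to\infty$. For the first two conditions this follows from Hoeffding's maximal inequality, which also gives $\E\delta_n^2\le C/N$. For the third, $\Gamma_n(\varsigma)$ is a martingale whose second moment grows by a factor of at most $1+C/N$ in each of $2HN$ steps. Apply Doob's inequality on $|\varsigma|=3\sigma$, and then Cauchy's formula. Since $\operatorname{tr}b_n=0$, one has $\det(I+\varsigma b_n)=1+O(\delta_n^2)$, so $\Gamma_n^{-1}$ is also bounded on $\cG$. In the estimates on $A$ below, the patterns lie in $\cG$, $N$ is large, and constants may depend on $K$ and $H$.

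The function $w=e^{\eta z}A$ obeys
\begin{equation}\label{eq:w}
\partial_tw=\cL w+rp*S,\qquad \cL w=\cL_0w+rp*(Bw),\qquad |S|\le C\min\big(e^{\eta z},\,e^{-2\eta z}|w|^3\big),
\end{equation}
where $S=e^{\eta z}[F_x(A)-(I+B)A]$. Equations~\eqref{eq:ibp} and~\eqref{eq:jensen} give the first of the following bounds, and differentiating the kernel gives the second:
\begin{align}
\partial_t|w|&\le\cL_0|w|+C\delta\sup_{|x'-x|\le1}(|w|+|\partial_xw|)(x',t),\label{eq:sub}\\
|\partial_xw(x,t)|&\le e^{-rt}|\partial_xw(x,0)|+C\int_0^te^{-r(t-s)}\sup_{|x'-x|\le1}|w(x',s)|\dd s .\label{eq:der}
\end{align}
In the norm $\|f\|_\rho=\sup_x e^{-\rho x}(|f|+|f'|)$, with $0\le\rho\le1$, the map $f\mapsto p*(Bf)$ has norm $O(\delta)$ by Eq.~\eqref{eq:ibp}. Also $\cL_0e^{\rho x}\le(-c\rho+C\rho^2)e^{\rho x}$. Hence
\begin{equation}\label{eq:semi}
\|e^{\tau\cL}\|_\rho\le e^{(-c\rho+C\rho^2+C\delta)\tau}.
\end{equation}
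This loses a factor $e^{C\delta\tau}$, which is far too much for $\tau$ of order $N$. The next step removes the loss.

\head{Linear propagation}
Let $\cK(\tau,x,x')=[e^{\tau\cL}\,rp(\cdot-x')I](x)$ for $\tau\ge0$, and $\cK=0$ for $\tau<0$. Write $d=x-x'$.

\begin{lemma}\label{lem:green}
There are deterministic constants $a,\omega_0,D>0$ and a deterministic analytic function $\psi(\omega)=D\omega^2+O(\omega^3)$, with $\operatorname{Re}\psi\ge D\omega^2/2$ on $[-\omega_0,\omega_0]$, such that, uniformly in $x,x',h\in\R$,
\begin{equation}\label{eq:green}
\cK\Big(\frac{d+h}c,x,x'\Big)=\one_{d\ge1}\,k(h)+O(e^{-a|d|}),\qquad k(h)=\frac c{2\pi}\int_{-\omega_0}^{\omega_0}e^{i\omega h-d\psi(\omega)}\,T_\omega(x,x')\dd\omega .
\end{equation}
The matrices $T_\omega(x,x')$ are analytic and bounded by $C$ for complex $|\omega|<2\omega_0$. For $x\ge0$ and $x'$ in a bounded set, $T_\omega(x,x')-T_\omega(x,0)=O(\delta+e^{-ax})$.
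\end{lemma}

\begin{proof}
Let $\hat p(\kappa)=\int p(x)e^{\kappa x}\dd x$, which decays rapidly in vertical strips. Choose $\alpha>0$ so small that the only zero of $1-\hat p$ in $|\operatorname{Re}\kappa|\le6\alpha$ is the simple zero at the origin, and that Eq.~\eqref{eq:semi} gives exponential decay for $\rho=5\alpha$. Put $\nu=ic\omega$. For $\omega$ real, or complex and small, $\hat\cK=\int_0^\infty e^{-\nu\tau}\cK\dd\tau$ is then analytic in $\omega$. It is $O(e^{5\alpha d})$ together with its $x$-derivative, and it solves
\begin{equation}\label{eq:res}
\hat\cK=g(\cdot-x')I+g*(B\hat\cK),\qquad g=\sum_{n\ge1}\Big(\frac r{r+\nu}\Big)^np^{*n},\qquad \hat g=\frac{r\hat p}{\nu+r-r\hat p}.
\end{equation}

\emph{Low frequencies.} For $|\omega|<2\omega_0$, with $\omega_0$ small, $\hat g$ has a single pole $\kappa_\omega=i\omega+\psi(\omega)$ in $|\operatorname{Re}\kappa|\le5\alpha$, and $|\kappa_\omega|\le\alpha$. Taylor expansion gives $D=\frac r{2c}\int x^2p$. Put $\tilde g(x)=e^{\kappa_\omega x}g(x)$ and $\varpi=\tilde g'$. Moving the inversion contour across the pole shows that $\tilde g-\sigma_\omega\one_{(0,\infty)}$, $\varpi$ and $\varpi'$ are all $O(e^{-4\alpha|x|})$, where $\sigma_\omega=\hat p(\kappa_\omega)/\hat p'(\kappa_\omega)$. Here $\sigma_0=\sigma$ and $|\sigma_\omega|\le2\sigma$. Define $T_\omega=e^{\kappa_\omega d}\hat\cK$, so that $T_\omega=\tilde g(\cdot-x')I+\tilde g*(BT_\omega)$. As $B$ has compact support, $X=T_\omega(\cdot,x')$ is bounded with its derivative. It satisfies
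\begin{equation}\label{eq:X}
X'=f+\varpi*(BX),\qquad X(-\infty)=0,
\end{equation}
with $f=\varpi(\cdot-x')I$.

For any function write $f^*(x)=\sup_ve^{-\alpha|x-v|}|f(v)|$, and let $\bar\delta=(\delta_{\lfloor\cdot\rfloor})^*$. Then $\bar\delta\le\delta$ and $\sum_n\bar\delta(n)^2\le C$. The claim is that, for general $f$, every solution of Eq.~\eqref{eq:X} that is bounded in $C^1$ obeys
\begin{equation}\label{eq:Xb}
\sup|X|\le C\textstyle\int f^* .
\end{equation}
With $\Lambda=\varpi*B$, Eq.~\eqref{eq:X} reads
\begin{equation}\label{eq:X2}
X'(x)=f(x)+\Lambda(x)X(x)+\int\varpi(x-v)B(v)[X(v)-X(x)]\dd v .
\end{equation}
One has $|X(v)-X(x)|+|X'(v)|\le Ce^{\alpha|x-v|}(X')^*(x)$. By Eq.~\eqref{eq:ibp}, $|\Lambda|\le C\bar\delta$ and the integral is $O(\bar\delta\,(X')^*)$. Also $(\bar\delta X)^*\le\bar\delta|X|+C\delta(X')^*$. Taking the envelope of Eq.~\eqref{eq:X2} and absorbing $C\delta(X')^*$ gives
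\begin{equation}\label{eq:X3}
(X')^*\le C(f^*+\bar\delta|X|),\qquad X'=\Lambda X+O(f^*+\bar\delta^2|X|).
\end{equation}
Now $\Lambda_n:=\int_n^{n+1}\Lambda=\sigma_\omega b_n+\chi_{n+1}-\chi_n$, where $\chi_n=[(\tilde g-\sigma_\omega\one_{(0,\infty)})*B](n)=O(\bar\delta(n))$. So $X_n=(I-\chi_n)X(n)$ satisfies
\begin{equation*}
X_{n+1}=(I+\sigma_\omega b_n)X_n+O\big(f^*(n)+\bar\delta(n)^2|X_n|\big).
\end{equation*}
Gronwall's inequality for $\Gamma_n(\sigma_\omega)^{-1}X_n$ proves Eq.~\eqref{eq:Xb}, and hence $|T_\omega|\le C$.

For bounded $x'$, the function $\Delta=\tilde g(\cdot-x')-\tilde g$ is exponentially localised. The difference $T_\omega(\cdot,x')-T_\omega(\cdot,0)-\Delta I$ solves Eq.~\eqref{eq:X} with $f=\varpi*(B\Delta)$, for which $\int f^*=O(\delta)$. This gives the last claim of the lemma.

\emph{High frequencies.} For real $|\omega|\ge\omega_0$, the ratio $r/|r+\nu|$ is bounded away from one. So for small $a\le\alpha$, the function $g-rp/(r+\nu)$ and its derivatives are $O(\omega^{-2}e^{-2a|x|})$. The map $f\mapsto g*(Bf)$ then has norm $O(\delta/|\omega|)$ for the norm $\sup_xe^{a|x-x'|}(|f|+|f'|)$. This norm of $\hat\cK$ is finite, because $B$ has compact support. Equation~\eqref{eq:res} gives $\hat\cK=rp(d)I/(r+\nu)+O(\omega^{-2}e^{-a|d|})$.

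Fourier inversion of the continuous function $\cK-\one_{\tau\ge0}e^{-r\tau}rp(d)I$ now yields Eq.~\eqref{eq:green}. For $d<1$ the low frequencies contribute only $O(e^{5\alpha d})$.
\end{proof}

By Cauchy's estimate $T_\omega=T_0+O(\omega)$. The integrand of $k$ therefore differs from the even function $e^{-Dd\omega^2}T_0$ by at most $C(|\omega|(1+|h|)+d|\omega|^3)e^{-Dd\omega^2/2}$. The even function integrates to zero against $\omega$ and against $\sin\omega\zeta$. So for $d\ge1$ and $\zeta\ge0$,
\begin{equation}\label{eq:k}
|k|\le\frac C{\sqrt d},\qquad|k'(h)|\le\frac{C(1+|h|)}{d^{3/2}},\qquad|k(h-\zeta)-k(h+\zeta)|\le C(1+|h|)\min\Big(\frac{\zeta}{d^{3/2}},\frac1d\Big).
\end{equation}

\begin{lemma}\label{lem:product}
There is a deterministic $\beta$, independent of $K$ and $H$, such that for $y_1<H$, on $\cG$ and in probability,
\begin{equation*}
\sup_{\frac12\log N\le x\le y_1N}\big|T_0(x,0)e_1-\sigma e^{\beta x/N}Y^N(x)\big|\longrightarrow0 .
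\end{equation*}
\end{lemma}

\begin{proof}
Let $X=T_0(\cdot,0)$, $\Gamma_n=\Gamma_n(\sigma)$ and $n_0=\lceil\log^2N\rceil$. For $0\le x\le n_0$, the integral equation and Eq.~\eqref{eq:ibp} give $X=\tilde gI+O(\delta n_0)$, while $\Gamma_{\lfloor x\rfloor}\Gamma_0^{-1}=I+O(\delta n_0)$. For $x\ge n_0$ one has $f^*\le\delta^3$. Inserting Eq.~\eqref{eq:X3} into the integral of Eq.~\eqref{eq:X2}, and using Eq.~\eqref{eq:ibp} once more, gives
\begin{equation*}
X'=(\Lambda+\tilde\Lambda)X+O(\delta^3),\qquad\tilde\Lambda(x)=\int\varpi(x-v)B(v)\Big(\int_x^v\Lambda\Big)\dd v .
\end{equation*}
Hence $X_{n+1}=(I+\sigma b_n+Z_n)X_n+O(\delta^3)$, where
\begin{equation*}
Z_n=\int_n^{n+1}\Big(\tilde\Lambda(x)+\Lambda(x)\int_n^x\Lambda\Big)\dd x+\Lambda_n\chi_n-\chi_{n+1}\Lambda_n-\chi_{n+1}\chi_n+\chi_n^2=O(\delta^2).
\end{equation*}
This is a quadratic form $\iint\mathcal Z(v-n,v'-n)B(v)B(v')\dd v\dd v'$. Its kernel $\mathcal Z$ is real, scalar, independent of $N$, exponentially decaying, and continuous away from the integer lines.

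The values of $B$ on different cells are independent, bounded and centred, and $\E B^2=(M-1)I$. Without conditioning on $\cG$, it follows that for $0\le n\le y_1N$ and any interval $J$ of such indices,
\begin{equation*}
\E Z_n=\frac{\beta+o(1)}NI,\qquad\beta=(M-1)\int\mathcal Z(v,v)\dd v,\qquad\E\Big|\sum_{n\in J}(Z_n-\E Z_n)\Big|^2\le\frac{C|J|}{N^2}.
\end{equation*}
On $\cG$ the bounded matrices $V_n=e^{-\beta n/N}\Gamma_n^{-1}X_n$ therefore satisfy
\begin{equation*}
V_{n+1}-V_n=\Gamma_n^{-1}(Z_n-\E Z_n)\Gamma_nV_n+o(1/N).
\end{equation*}
Sum over blocks of $\lfloor N^{1/4}\rfloor$ indices. Freezing $\Gamma_n$ and $V_n$ within each block costs $O(N\delta^2\cdot N^{1/4}\delta)=o(1)$ in total, and an incomplete block costs $O(N^{1/4}\delta^2)$. The norms of the block sums of $Z_n-\E Z_n$ have total expectation $O(N^{-1/8})$. Thus $\sup_n|V_n-V_{n_0}|\to0$ in probability. Since $V_{n_0}=\sigma\Gamma_0^{-1}+o(1)$ and $Y^N(n)=\Gamma_n\Gamma_0^{-1}e_1$, the lemma follows.
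\end{proof}

\head{Leading edge}
The nonlinearity is now treated as a source located near the front. This source is not small. However, most of its effect at a place $x$ is symmetric in time about the passage of the front, and cancels when two mirror times are subtracted.

Fix $(x,t)$ with $x\ge2$ beyond the support of the cue. Let $z'$ and $\zeta'$ be the values of $z$ and $\zeta$ at a source point $(x',s)$, $s\ge0$. Let $\tilde w$ equal $w$ up to time $t$ and evolve by $\cL$ afterwards. Duhamel's formula gives, for all $t'\ge t$,
\begin{equation}\label{eq:duh}
\tilde w(x,t')=\iint\cK(t'-s,x,x')\,\Sigma\dd s\dd x',\qquad\Sigma(x',s)=\one_{s\le t}S(x',s)+e^{-rs}(I+B(x'))w(x',0).
\end{equation}
The effect of the distant sources is described by
\begin{equation*}
\Psi(h)=\iint_{x'\le x/2}k(h+z')\,\Sigma\dd s\dd x' .
\end{equation*}
Put $\lambda(x)=(1+x_+)^{-3/2}$, so that $w=\lambda e^{\eta\zeta}A$.

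\begin{lemma}\label{lem:edge}
There are constants $Q,Q',x_0$ such that, on $\cG$ and for large $N$,
\begin{align}
|w(x,t)|&\le Q\lambda(x)(1+\zeta_+)^2&&\text{for all $x$ and }t\ge0,\label{eq:boot}\\
|w(x,t)+2\zeta\Psi'(0)|&\le Q'\lambda(x)(1+\sqrt\zeta)&&\text{for }x\ge x_0,\ 0\le\zeta\le x^{1/8}.\label{eq:slope}
\end{align}
\end{lemma}

\begin{proof}
Take $Q=x_0^2$ and $\bar Q=Q\log^3Q$. In this proof $C$ is independent of $x_0$, the symbol $o(Q)$ refers to $x_0\to\infty$, and $N$ is large given $x_0$.

Boundedness of $A$ gives $|w|\le Ce^{\eta z}=C\lambda e^{\eta\zeta}$. For $t\le x_0/c$, Eq.~\eqref{eq:sub} and the crude bound $|w|+|\partial_xw|\le Ce^{Ct}$ give $|w|\le C$. Together these show that $|w|\le C$ on $x\le x_0$ at all times. So Eq.~\eqref{eq:boot} holds with $o(Q)$ in place of $Q$ if $\zeta\le0$ or $x\le x_0$, and it holds at $t=0$. On bounded time intervals $\partial_tw$ is bounded and the right side of Eq.~\eqref{eq:boot} is bounded below. It therefore suffices to assume Eq.~\eqref{eq:boot} up to a time $t_1$, and to improve $Q$ to $o(Q)$ for $t\le t_1$, $x\ge x_0$ and $\zeta\ge0$.

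\emph{Step 1: the sources.} By Eq.~\eqref{eq:w}, $|\Sigma|\le Ce^{-\eta|z'|}$ for $x'\le x_0$, and
\begin{equation*}
|\Sigma|\le C\lambda(x')\min\big(e^{\eta\zeta'},\,Q^3(1+\zeta'_+)^6e^{-2\eta\zeta'}\big)\quad\text{for }x'\ge x_0 .
\end{equation*}
The two terms cross at $\zeta'=O(\log Q)$, where they are $O(Q\log^2Q)$. Also $z'\le x'$, so the sources decay exponentially as $x'\to-\infty$. Hence
\begin{equation}\label{eq:src}
\int(1+|\zeta'|)|\Sigma|\dd s\le C\bar Q\lambda(x'),\qquad\iint_{x'\le x}|x'||\Sigma|\le C\bar Q\sqrt x,\qquad\iint(1+|z'|)|\Sigma|=o(Q).
\end{equation}
The last integral is in fact at most $Cx_0+C\bar Qx_0^{-1/2}\log x_0$.

\emph{Step 2: the mirror time.} Let $t'=t+2\zeta/c$. Fix a small $\rho\in(0,\eta)$. The two bounds on $w$ and Eq.~\eqref{eq:der} give
\begin{equation}\label{eq:exp}
|w|+|\partial_xw|\le CQ\lambda e^{\rho\zeta}\quad\text{everywhere, up to time }t_1 .
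\end{equation}
At $(x',t)$ the right side equals $CQ\lambda(x)e^{\rho\zeta}$ times $[\lambda(x')/\lambda(x)]^{1-\rho/\eta}e^{\rho(x'-x)}$. This factor is at most $e^{\rho(x'-x)}$ for $x'\ge x$, and at most $Ce^{3\rho(x'-x)/4}$ for $x'\le x$. Split $w(\cdot,t)$ smoothly near $x$, and apply Eq.~\eqref{eq:semi} with exponents $\rho$ and $3\rho/4$. This gives
\begin{equation}\label{eq:mirror}
|\tilde w(x,t')|\le CQ\lambda(x)\,e^{[-\rho/2+C(\rho^2+\delta)]\zeta}\le CQ\lambda(x).
\end{equation}

\emph{Step 3: nearby sources.} With $\ell=\ell(x)$, one has $c(t-s)=d+\ell+z'-\zeta$ and $c(t'-s)=d+\ell+z'+\zeta$. Subtract Eq.~\eqref{eq:duh} at the two times and use Eq.~\eqref{eq:green}. The remainders $O(e^{-a|d|})$ contribute $O(\bar Q\lambda(x))$. For $x/2\le x'\le x-1$ one has $|\ell+z'|\le|\zeta'|+C$, and the minimum in Eq.~\eqref{eq:k} is at most $\sqrt\zeta\,d^{-5/4}$. Equations~\eqref{eq:src} and~\eqref{eq:mirror} then give
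\begin{equation}\label{eq:refl}
w(x,t)=\Psi(\ell-\zeta)-\Psi(\ell+\zeta)+O\big(\bar Q\lambda(x)(1+\sqrt\zeta)\big).
\end{equation}
Using Eq.~\eqref{eq:duh} at $t'$ alone, with $|k|\le Cd^{-1/2}$, gives in the same way
\begin{equation}\label{eq:single}
|\Psi(\ell+\zeta)|\le C\bar Q/x .
\end{equation}

\emph{Step 4: distant sources.} By Eqs.~\eqref{eq:k} and~\eqref{eq:src},
\begin{equation*}
|\Psi'(0)|\le o(Q)\lambda(x),\qquad|\Psi(\ell-\zeta)-\Psi(\ell+\zeta)|\le o(Q)\lambda(x)\,\zeta\log x .
\end{equation*}
For $\zeta\ge x^{1/8}$, Eq.~\eqref{eq:refl} already gives $|w|\le o(Q)\lambda\zeta^2$.

For $\zeta\le x^{1/8}$ the logarithm has to be removed. Write $\Psi(h)=\frac c{2\pi}\int_{-\omega_0}^{\omega_0}e^{i\omega h}\,\Xi(\omega)\dd\omega$, and let $\mathcal M=\iint_{x'\le x/2}T_0\Sigma=O(\bar Q)$. For $x'\le x/2$,
\begin{equation*}
\big|e^{i\omega z'-d\psi}T_\omega-e^{-Dx\omega^2}T_0\big|\le C\big(|\omega|(1+|z'|)+|x'|\omega^2+x|\omega|^3\big)e^{-Dx\omega^2/4}.
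\end{equation*}
By Eq.~\eqref{eq:src}, $|\Xi-e^{-Dx\omega^2}\mathcal M|\le C\bar Qx^{-1/2}e^{-Dx\omega^2/8}$, and consequently
\begin{equation*}
\Psi(h)=c\,(4\pi Dx)^{-1/2}\mathcal M+O\big(\bar Q(1+|h|)/x\big).
\end{equation*}
Comparison with Eq.~\eqref{eq:single} shows that $|\mathcal M|\le C\bar Qx^{-3/8}$. The bound on $\Xi$ then gives $\sup|\Psi''|\le C\bar Qx^{-15/8}$, so that
\begin{equation*}
\Psi(\ell-\zeta)-\Psi(\ell+\zeta)=-2\zeta\Psi'(0)+O(\bar Qx^{-13/8}).
\end{equation*}
With Eq.~\eqref{eq:refl} this is Eq.~\eqref{eq:slope}, for $Q'=C\bar Q$. Put $R=x_0^{1/8}-2$. Since $\bar Q/\sqrt R=o(Q)$, it follows that $|w|\le o(Q)\lambda\zeta$ for $R\le\zeta\le x^{1/8}$.

\emph{Step 5: the strip $0<\zeta<R$, $x\ge x_0$.} Here the saturating sign of the nonlinearity is used, through Eq.~\eqref{eq:sub}. Let
\begin{equation*}
v=Q_1\lambda(x)(\zeta+3)\Big(1-\frac{\zeta+3}{4R}\Big).
\end{equation*}
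The strip is coupled only to points with $-2\le\zeta\le R+2$ and $x\ge x_0-1$. By the bounds above, one can choose $1\le Q_1=o(Q)$ so that $|w|\le v$ at all such points outside the strip. Since $\lambda'/\lambda$ and $\ell'$ are $O(1/x)$, inside the strip
\begin{equation*}
(\partial_t-\cL_0)v=Q_1\lambda\Big[\frac{cD}{2R}+O\Big(\frac Rx\Big)\Big]\ge\frac{cD\lambda}{4R}.
\end{equation*}
For large $N$ this exceeds the error term of Eq.~\eqref{eq:sub}, by Eq.~\eqref{eq:exp}. Each $x$ enters the strip through $\zeta=R$, at a positive time, and stays for a time $R/c$. So the supremum of $(|w|-v)_+$ over the strip, up to time $t_1$, is at most $1-e^{-rR/c}$ times itself. Hence $|w|\le v\le o(Q)\lambda(1+\zeta)$, which completes the improvement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:front}]
Let $\bar Ae_1$ solve Eq.~\eqref{eq:av} with the same cue, and let $\bar w=e^{\eta z}\bar A\ge0$. Its source is
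\begin{equation*}
\bar\Sigma=e^{\eta z'}(\tanh\bar A-\bar A)+e^{-rs}\bar w(x',0).
\end{equation*}
By Eq.~\eqref{eq:ibp} and Gronwall's inequality, $|A-\bar Ae_1|\le C\delta e^{Ct}$. So $\bar w$ inherits Eq.~\eqref{eq:boot}, and $\Sigma\to\bar\Sigma e_1$ weakly on compact sets as $N,t\to\infty$. Both sources are bounded by $C\lambda(x')e^{-\eta|\zeta'|}$, which is integrable against $1+|z'|$ on $s\ge0$.

The first task is to show that
\begin{equation}\label{eq:dipole}
\iint\bar\Sigma=0,\qquad q_0:=\iint z'\,\bar\Sigma>0 .
\end{equation}
Integrating the equation for $\bar w$ gives, as $t\to\infty$,
\begin{equation*}
\int\bar w\dd x\to r\iint\bar\Sigma,\qquad\int z\bar w\dd x\to r\iint(z'+c/r)\bar\Sigma .
\end{equation*}
By Eq.~\eqref{eq:boot} and $\bar w\le Ce^{\eta z}$, one has $\int_{z\le L}(1+|z|)\bar w\to0$ for each $L$. The first moment is bounded, so $\limsup_t\int\bar w\le C/L$ for each $L$. This proves the first claim.

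Equation~\eqref{eq:boot} also gives $\tanh\bar A\ge(1-j(t))\bar A$ on $z\ge-1$, with $j(t)=\min(1,Ct^{-2})$. Let $\varphi=(z-c\int_t^\infty j)_+$. Then $\partial_t\varphi=-c(1-j)\one_{\varphi>0}$, and by convexity $r\int p(v)\varphi(x+v,t)\dd v\ge r\varphi+c\one_{\varphi>0}$. Therefore
\begin{equation*}
\frac{\mathrm d}{\mathrm dt}\int\varphi\bar w\ge-rj(t)\int\varphi\bar w .
\end{equation*}
For $t>0$ the support of $\bar w$ is unbounded to the right, so $\int\varphi\bar w>0$. As $j$ is integrable, $\int z_+\bar w\ge\int\varphi\bar w$ stays bounded away from zero as $t\to\infty$. This proves Eq.~\eqref{eq:dipole}.

Now let $N,x\to\infty$ with $\zeta$ bounded. Substitute $\omega\to\omega/\sqrt x$ in Eq.~\eqref{eq:green}, expand to first order, and use the last claim of Lemma~\ref{lem:green}, which extends to $\partial_\omega T_\omega$ by Cauchy's estimate. Locally uniformly in $(x',z')$,
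\begin{equation*}
x^{3/2}k'(z')=-c_1z'\,T_0(x,0)+E(x)+o(1),\qquad c_1=\frac c{2\pi}\int_\R\omega^2e^{-D\omega^2}\dd\omega .
\end{equation*}
Here $E(x)$ is a fixed linear combination of $T_\omega(x,0)$ and $\partial_\omega T_\omega(x,0)$ at $\omega=0$. It is bounded and independent of $(x',z')$. The tails are controlled by Eq.~\eqref{eq:k} and the integrable bound on $\Sigma$. So Eq.~\eqref{eq:dipole} gives
\begin{equation}\label{eq:theta}
-2\Psi'(0)/\lambda(x)=2c_1q_0\,T_0(x,0)e_1+o(1).
\end{equation}

Put $q=2c_1q_0\sigma$. Take any sequence of patterns in $\cG$ along which the error in Lemma~\ref{lem:product}, with $y_1+1$ in place of $y_1$, tends to zero. Take any points $(x_N,t_N)$ with $\zeta=0$ and $\log N\le x_N\le y_1N$. Along a subsequence, $qe^{\beta x_N/N}Y^N(x_N)$ converges to some $\theta$, and $A(x_N+\cdot,t_N+\cdot)$ converges locally uniformly. By Eq.~\eqref{eq:ibp} the limit solves Eq.~\eqref{eq:av} on $\R\times\R$. By Eqs.~\eqref{eq:slope} and~\eqref{eq:theta} it satisfies $|e^{\eta z}A-\theta z|\le Q'(1+\sqrt z)$ for all $z>0$ and all $t$. It is therefore $U_\theta$, by Lemma~\ref{lem:wave}.

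This proves the uniform convergence for bounded $\zeta$. For large $\zeta$, both $A$ and the wave are $O(\zeta^2e^{-\eta\zeta})$. Letting $K\to\infty$ gives convergence in probability.

Finally, the $b_n$ are independent and centred, with $\E|b_n|^4=O(N^{-2})$. Their diagonal is zero, and their entries above the diagonal are uncorrelated with variance $1/N$. The diffusion approximation for Markov chains~\cite{ek} gives Eq.~\eqref{eq:sde}.
\end{proof}

\head{Persistence behind the front}
It remains to show that a recalled domain is not overrun by its neighbours. The next lemma bounds the speed of any such invasion by an arbitrarily small number $\sqrt\rho$.

\begin{lemma}\label{lem:erode}
Let $\rho$ be small, $L=\rho^{-3/2}$, $\tau=\rho^{-2}$ and $e=\pm e_k$. On $\cG$, for $N$ large given $\rho$, the following holds. If $|A(x,t_0)-m_*e|\le\rho$ for $|x-\bar x|\le L$, then $|A(\bar x,t_0+\tau)-m_*e|\le\rho$.
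\end{lemma}

\begin{proof}
Let $v=F(A)$ and
\begin{equation*}
V(A)=A\cdot v-P(A)-\frac\gamma2|v|^2-V_*,\qquad V_*=\frac{m_*^2}{2\gamma}-\log\cosh m_* .
\end{equation*}
Strict convexity of $P$ gives $V+V_*\ge\frac\gamma2|v|^2-P(\gamma v)$, with equality only if $A=\gamma v$. By Eq.~\eqref{eq:jensen}, $V\ge0$, and $V$ vanishes exactly at the $2M$ pure states, as in the mean-field theory~\cite{ags}. With the weight $G(x)=e^{-\rho|x-\bar x|}$, consider Hopfield's energy~\cite{hopfield} in the localised form
\begin{equation*}
\mathcal E=\int G\,V(A)\dd x+\frac\gamma4\iint G(x)\Phi(x-x')|v(x)-v(x')|^2\dd x\dd x' .
\end{equation*}
Its time derivative is
\begin{equation*}
\dot{\mathcal E}=\int G\,(A-\gamma\Phi*v)\cdot\dot v+\frac\gamma2\iint[G(x')-G(x)]\,\Phi(x-x')\,[v(x)-v(x')]\cdot\dot v(x).
\end{equation*}
By Eq.~\eqref{eq:ibp}, $A-\gamma\Phi*v=-\dot A+O(\delta)$. Also $\dot A\cdot\dot v\ge|\dot v|^2$, because $0<DF\le I$. Young's inequality gives $\dot{\mathcal E}\le C\rho^2\mathcal E+C\delta^2/\rho$. Initially $\mathcal E\le C(\rho^2+e^{-\rho L})/\rho\le C\rho$, so $\mathcal E\le C\rho$ throughout $[t_0,t_0+\tau]$.

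Since $A$ is uniformly Lipschitz, for small $\rho$ it stays as close as desired to the set of pure states on $|x-\bar x|\le1/\rho$. By continuity in time it stays close to $m_*e$. There $\gamma DF=\gamma(\cosh m_*)^{-2}I<I$. So $\Delta=|A-m_*e|$ satisfies $\partial_t\Delta\le-\Delta+\gamma_1\Phi*\Delta+C\delta$ on $|x-\bar x|\le1/\rho-1$, with a fixed $\gamma_1<1$. For a small fixed $\iota>0$, comparison gives
\begin{equation*}
\Delta\le C\big[e^{-\iota(t-t_0)}+e^{-\iota/\rho}\cosh\iota(x-\bar x)+\delta\big],
\end{equation*}
which is less than $\rho$ at $(\bar x,t_0+\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wake}]
Theorem~\ref{thm:loss}(i), proved independently below, gives $\lab Y(y)\ne0$ almost surely, and $Y$ is continuous. Outside an event of arbitrarily small probability, the following therefore holds for a fixed small $\iota$. On $J=[N(y-\iota),N(y+\iota)]$, the vector $qe^{\beta x/N}Y^N(x)$ stays in a fixed compact subset of $\{\lab\theta=e\}$, where $e=\lab Y^N(Ny)\ne0$.

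Choose $\rho$ small, with $s\sqrt\rho<\iota$, and call $(x,t)$ recalled if $|A(x,t)-m_*e|\le\rho$. By Lemma~\ref{lem:wake} and Theorem~\ref{thm:front} there is an $R$ such that, outside a further event of vanishing probability, all points with $x\in J$ and $-R-c\tau-2L\le\zeta\le-R$ are recalled.

Let $t_n=t_0+n\tau$, with $t_0\in[0,\tau)$ chosen so that some $t_n$ equals $Ns$. Let $J_n$ be $J$ shortened by $nL$ at both ends. By induction, $(x,t_n)$ is recalled whenever $x\in J_n$ and $\zeta\le-R$. For $n=0$ there are no such points. A point at step $n+1$ either lies in the band above, or had $\zeta<-R-2L$ at time $t_n$. In the second case all of $[x-L,x+L]$ was recalled at time $t_n$, and Lemma~\ref{lem:erode} applies.

At time $Ns$ the interval has lost at most $Ns\sqrt\rho<N\iota$ at each end, and $\zeta(Ny,Ns)\to-\infty$. So $(Ny,Ns)$ is recalled. Since $\rho$ can be arbitrarily small, the theorem follows.
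\end{proof}

\head{Loss of the cue}
The last proof concerns only Eq.~\eqref{eq:sde}. By rescaling $y$, take $\sigma=1$.

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
(i) Let $G_{kl}=e_ke_l^{\mathsf T}+e_le_k^{\mathsf T}$, so that $\mathrm dY=\sum_{k<l}G_{kl}Y\dd W_{kl}$. This equation is linear, so $Y$ never vanishes. The It\^o correction $\frac12\sum_{k<l}G_{kl}^2=\frac12(M-1)I$ is scalar. Hence $Y/|Y|$ solves a Stratonovich equation without drift on the sphere, driven by the vector fields that the $G_{kl}$ induce.

For distinct $k,l,j$ one has $[G_{kl},G_{lj}]=e_ke_j^{\mathsf T}-e_je_k^{\mathsf T}$. For $M\ge3$ the brackets therefore generate all rotations, and span every tangent space. By H\"ormander's theorem the transition probabilities have smooth densities, and by Chow's theorem and the support theorem they charge every open set~\cite{iw}. In particular ties have probability zero.

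A transition density is bounded below on some product of open sets, and by compactness the first of these sets is reached from everywhere with probability bounded below. This is Doeblin's condition. The law of $Y/|Y|$ thus converges exponentially fast, in total variation, to a unique invariant law. The law of $W$ is invariant under conjugation by signed permutations. The invariant law is therefore symmetric under them, and gives mass $1/(2M)$ to each label.

(ii) It\^o's formula gives $\mathrm d|Y|^2=(M-1)|Y|^2\dd y+4\sum_{k<l}Y_kY_l\dd W_{kl}$, and the martingale part has quadratic variation at most $8|Y|^4\dd y$. Since $ay_M\to0$, it follows that $\log|Y|^2-(M-1)y\to0$ in probability, uniformly on $[0,ay_M]$. Hence
\begin{equation*}
\int_0^{ay_M}|Y|^2\dd y=(1+o(1))\,v\quad\text{in probability},\qquad v=M^{a-1}.
\end{equation*}
Each $Y_k$ is a martingale, with $\mathrm d\langle Y_k\rangle=(|Y|^2-Y_k^2)\dd y$ and $\mathrm d\langle Y_k,Y_l\rangle=Y_kY_l\dd y$ for $k\ne l$. The exponential martingale inequality and a union bound give, with probability tending to one,
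\begin{equation*}
\max_k\sup_{y\le ay_M}|Y_k(y)-Y_k(0)|\le3\sqrt{v\log M}.
\end{equation*}
For $a<1$ the right side tends to zero, which proves the first claim.

For $a>1$ one has $v\to\infty$, and the same bound gives $\int_0^{ay_M}Y_k^2\dd y=o(v)$. By the martingale central limit theorem~\cite{ek}, for each fixed $n$ the vector $v^{-1/2}(Y_1,\dots,Y_n)(ay_M)$ converges to $n$ independent standard normal variables. The probability that $|Y_1|$ is the largest therefore has upper limit at most $1/n$, for every $n$.
\end{proof}

\head{Conclusions}
For the field in Eq.~\eqref{eq:u}, the averaged amplitude equation correctly gives the speed of a recall front and the family of its possible profiles. At distances of order $N$ it does not give the memory that the front carries. That is governed by Eq.~\eqref{eq:sde}, in which position takes the place of time and the chance overlaps between patterns take the place of noise. Close to onset and for $M\ge3$, pattern completion behind the front then amplifies whichever memory dominates at the leading edge, so the state looks like successful recall even where it has lost all trace of the cue.

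The results hold in one dimension, for fixed $M$, over distances and times of order $N$. The state far behind the front is identified only for $\gamma\le1.08$, and Eq.~\eqref{eq:range} is proved as an iterated limit. It remains open whether that range also holds when $M$ grows together with $N$, and whether a front in higher dimensions, which averages the crosstalk along its width, can retain its cue.

\end{document}
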